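# How Many Time-independent Classifiers Are Too Many?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier guidance can be run with $k$ **time-independent** classifiers, and for exact classifiers the sampling error is $\mathcal O(1/k)$. We ask how learning errors accumulate as $k$ grows, when the values of the classifiers are accurate but nothing is known about their gradients. For the continuous-time sampler in dimension $d$, we prove that a uniform error $\varepsilon$ in the log-probabilities costs at most a constant times

$$\varepsilon\sqrt{\log(k+d)}+\varepsilon^2\sqrt{k+d}.$$

This rate is sharp in all three parameters. If the errors are merely bounded and the excess cross-entropy is $\Delta$, the cost is $\mathcal O(\sqrt{k\Delta})$ once $k\ge d+\log(1/\Delta)$. The resulting threshold $k\approx1/\Delta$ is sharp up to logarithms for $d\ge2$. Using few classifiers can therefore replace smoothness assumptions on the learned classifier.

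## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a noising process. Classifier guidance (Dhariwal & Nichol, 2021) makes them conditional by adding the gradient of a log-classifier to the reverse drift. The classifier normally changes with the noise level. Anonymous (n.d.) proposed using only $k$ time-independent classifiers, each on its own time interval, and bounded the total variation error by $\mathcal O(1/k)$.

That bound concerns exact classifiers, and it suggests that a larger $k$ only costs computation. A trained classifier, however, is fitted through its values, while the sampler uses its gradient. Accurate values are compatible with arbitrarily inaccurate gradients (Sahu et al., 2026), so the usual argument by Girsanov's theorem gives no guarantee.

In this paper, we ask **how many imperfect classifiers a sampler can switch between before their errors take over**. Our starting point is that a small static error tilts the density slightly, however steep it is. Each switch creates a new tilt, and the relaxation of successive tilts can transport mass. We determine the size of this effect and obtain three results.

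(i) Under a uniform error $\varepsilon$, we prove the bound in the abstract, in $\chi^2$ distance. No derivative of the error enters it.

(ii) We prove matching lower bounds. The dependence on $\varepsilon$ and $k$ is attained for every data distribution satisfying our assumptions, and the critical number of classifiers is $\varepsilon^{-4}$. The dependence on $d$ is attained on Gaussian data, even with one classifier.

(iii) Under excess cross-entropy $\Delta$, the critical number is $1/\Delta$ up to logarithms when $d\ge2$. A root-mean-square error $\varepsilon$ thus allows only about $\varepsilon^{-2}$ classifiers.

## 2 Related Works

**Conditional Generation.** Convergence proofs usually bound the distance between path laws by the mean-square drift error (Chen et al., 2023). Anonymous (n.d.) use this method for exact frozen classifiers, and Suchkov (2026) uses it for learned guidance. Ma et al. (2023) deduce gradient accuracy from value accuracy under Sobolev bounds.

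The closest work is Sahu et al. (2026). They show that small cross-entropy does not control the guidance vector. Under bounds on two derivatives of the learned classifier, they obtain a KL error $\tilde{\mathcal O}(d\sqrt\Delta)$. We control the output even when the guidance vector is arbitrarily wrong. Our hypotheses on the data differ from theirs, and they also treat time discretization.

**Diffusion in Oscillating Potentials.** Several of our ingredients are classical. Absorbing a potential into a weight, so that the equation takes divergence form, is standard, and we use the variational theory of Lions (1961). Our estimate of the cost of one switch was suggested by the relaxation inequality of Shiraishi & Saito (2019). Transport by switched potentials is the flashing ratchet effect (Reimann, 2002), and its travelling-wave form is stochastic Stokes drift (Jansons & Lythe, 1998). The slowing of diffusion by a static periodic potential goes back to Lifson & Jackson (1962). Our contribution is a bound over all error sequences, with constructions that attain it.

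## 3 Investigation of Imperfect Classifiers

### 3.1 Preliminaries

**Diffusion model.** Let $p_t$ be the joint law of the label and the data in $\mathbb R^d$ after running $dx=-x\,dt+\sqrt2\,dB$ for time $t$. Fix a horizon $T$ and a label $y$ with $0<p(y)<1$. In reverse time, write

$$\rho_t=p_{T-t}(\cdot\mid y),\qquad h_t=p_{T-t}(y\mid\cdot),\qquad s_t=\nabla\log\rho_t,\qquad \beta_t(x)=x+2s_t(x).$$

The exact sampler $dX_t=\beta_t(X_t)dt+\sqrt2\,dB_t$, with $X_0\sim\rho_0$, has marginals $\rho_t$. The target is $\rho_T$.

**Classifier guidance.** Let $\tau=T/k$, $t_i=i\tau$ and $I_i=[t_i,t_{i+1})$ for $0\le i<k$. Given estimates $\hat h_i$ of $h_{t_i}$, the sampler is

$$d\hat X_t=\big(\hat X_t+2\nabla\log p_{T-t}(\hat X_t)+2\nabla\log\hat h_i(\hat X_t)\big)dt+\sqrt2\,dB_t,\qquad t\in I_i, \tag{1}$$

with $\hat X_0\sim\rho_0$. Its marginals are $\hat\rho_t$. Starting from $\mathcal N(0,I)$ would add at most $\mathsf{TV}(\rho_0,\mathcal N(0,I))$ to the total variation error.

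On $I_i$, the drift of (1) is $\beta_t+r_t+\nabla\eta_i$, where

$$r_t=2\nabla\log(h_{t_i}/h_t),\qquad \eta_i=2\log(\hat h_i/h_{t_i}).$$

We call $\eta_i$ the **learning error**. To make (1) well posed, we take each $\eta_i$ smooth and bounded, with bounded derivatives. The sizes of these derivatives are unrestricted.

Put $\omega(x)=\sqrt{d+|x|^2}$. The following assumptions hold throughout.

**Assumption 1.** The functions $\rho$ and $h$ are smooth and positive on $[0,T]\times\mathbb R^d$. For some $L\ge1$, we have $\|\nabla s_t\|_{\mathsf{op}}\le L$ and $x\cdot s_t(x)\le Ld-|x|^2/L$.

**Assumption 2.** For some $A\in[0,L]$, we have $|\partial_t\nabla\log h_t|\le A\omega$.

These are essentially the assumptions of Anonymous (n.d.), with dissipativity in place of a finite second moment. They hold, for example, when the classes are finite Gaussian mixtures with a common covariance $\sigma^2I$. Define

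$$\delta=\frac{A\sqrt d}{k},\qquad \Phi_1=\varepsilon\sqrt{\log(k+d)},\qquad\Phi_2=\varepsilon^2\sqrt{k+d},\qquad\Phi=\Phi_1+\Phi_2.$$

Unless stated otherwise, the positive constants $c,C$ depend only on $L$ and $T$.

### 3.2 Uniformly Accurate Classifiers

**Theorem 3.1.** *Suppose that $\|\eta_i\|_\infty\le\varepsilon$ for all $i$. If $\delta+\Phi\le c$, then*

$$\sqrt{\chi^2(\hat\rho_T\,\|\,\rho_T)}\le C\Big(\frac{A\sqrt d}{k}+\varepsilon\sqrt{\log(k+d)}+\varepsilon^2\sqrt{k+d}\Big).$$

*Consequently, $\mathsf{TV}(\hat\rho_T,\rho_T)\le C(\delta+\Phi)$ in all cases.*

Taking $\varepsilon=0$ recovers the rate $1/k$ in a stronger distance. Taking $k=\lceil\sqrt d/\varepsilon\rceil$ gives the error $\mathcal O(\varepsilon\sqrt{\log(2d/\varepsilon)}+\varepsilon^2\sqrt d)$ for $0<\varepsilon\le1$.

The proof has two parts. First, we write $\hat\rho_t=e^{\eta_i}\rho_tf_t$ and show that the integrated Dirichlet energy of $f$ is $\mathcal O(1+\varepsilon^2(k+d))$. Each switch costs only $\varepsilon^2$, although it changes $f$ by order $\varepsilon$. Second, a duality argument shows that the square root of this energy reaches the output with a further factor $\varepsilon$. See Appendices A.1–A.3.

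### 3.3 Classifiers with Small Cross-entropy

Now let $\hat h_i=\hat p_i(y\mid\cdot)$ for probabilistic classifiers $\hat p_i$. We say that their **excess cross-entropy** is at most $\Delta$ if

$$\frac1{k\,p(y)}\sum_i\mathbb E_{x\sim p_{T-t_i}}\,\mathrm{KL}\big(p_{T-t_i}(\cdot\mid x)\,\|\,\hat p_i(\cdot\mid x)\big)\le\Delta.$$

Each classifier is evaluated only at the noise level where it is trained.

**Theorem 3.2.** *Suppose that $\|\eta_i\|_\infty\le K$ and that the excess cross-entropy is at most $\Delta\in(0,1)$. If $k\ge d+\log(1/\Delta)$, then*

$$\mathsf{TV}(\hat\rho_T,\rho_T)\le C(L,T,K)\Big(\frac{A\sqrt d}{k}+\sqrt{k\Delta}\Big).$$

The choice $k=\lceil d+\log(1/\Delta)+(d/\Delta)^{1/3}\rceil$ gives $\mathcal O(d^{1/6}\Delta^{1/3}+\sqrt{d\Delta})$. For comparison, Pinsker's inequality turns the bound of Sahu et al. (2026) for smooth classifiers into $\tilde{\mathcal O}(d^{1/2}\Delta^{1/4})$. The proof is in Appendix A.4.

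## 4 Sharpness Results

We test both bounds by explicit constructions, with proofs in Appendix B. For $0<\varepsilon\le1$, let $\mathrm{Err}(k,\varepsilon)$ be the supremum of $\mathsf{TV}(\hat\rho_T,\rho_T)$ over all errors with $\|\eta_i\|_\infty\le\varepsilon$. Requiring $\hat h_i\le1$ would affect only constants, since subtracting $\varepsilon$ from $\eta_i$ does not change (1).

### 4.1 Dependence on the Number of Classifiers

**Theorem 4.1.** *Fix any data distribution satisfying Assumptions 1 and 2. With constants depending on this distribution and $T$, for all large $k$ and all $\varepsilon\le1$,*

$$\mathrm{Err}(k,\varepsilon)\ge c\min\{1,\ \varepsilon\sqrt{\log k}+\varepsilon^2\sqrt k\}-CA/k.$$

*Moreover, $\mathrm{Err}(k,\varepsilon)\to1$ whenever $k\varepsilon^4\to\infty$.*

The first term arises because the later classifiers can imprint about $\log k$ different frequencies on the output. The second arises from a ratchet with wavelength of order $k^{-1/2}$.

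### 4.2 Dependence on the Dimension

**Theorem 4.2.** *Let the data be $\mathcal N(\mu,I)$ with $|\mu|^2=d$, independent of the label, so that $L=2$ and $A=0$. If $k+d$ exceeds a constant depending on $T$, then*

$$c\min\{1,\Phi\}\le\mathrm{Err}(k,\varepsilon)\le C\min\{1,\Phi\},$$

*where $c,C$ depend only on $T$.*

Here a single classifier can read the time from the position of the sample, which produces $\sqrt{\log d}$. It can also slow a motion of length $\sqrt d$ by a fraction $\varepsilon^2$.

### 4.3 The Threshold for Cross-entropy

**Theorem 4.3.** *Fix any data distribution satisfying Assumptions 1 and 2, with $d\ge2$. For all large $k$, there are classifiers with $\|\eta_i\|_\infty\le1$ and excess cross-entropy $\mathcal O((\log k)^4/k)$ such that $\mathsf{TV}(\hat\rho_T,\rho_T)\ge c_*$. Here $c_*>0$ is an absolute constant.*

These classifiers are exact outside a set of very small probability. On that set, their errors form inward ratchets that trap the sample.

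## 5 Conclusion

The number of time-independent classifiers trades approximation against stability. We determined the worst-case cost of uniform errors up to constants, and the cross-entropy threshold up to logarithms. The results concern the continuous-time stochastic sampler with an exact unconditional score and guidance scale one. A numerical solver must still resolve the learned gradients. The lower bounds are worst-case statements, and we do not claim that training typically produces such errors.

## References

Anonymous. Analyzing time-independent classifiers for conditional generation. Manuscript under double-blind review, n.d.

W. Arendt, D. Dier, H. Laasri, and E. M. Ouhabaz. Maximal regularity for evolution equations governed by non-autonomous forms. *Advances in Differential Equations*, 19, 2014.

V. Bogachev, N. Krylov, M. Röckner, and S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

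S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

K. Jansons and G. Lythe. Stochastic Stokes drift. *Physical Review Letters*, 81, 1998.

S. Lifson and J. Jackson. On the self-diffusion of ions in a polyelectrolyte solution. *Journal of Chemical Physics*, 36, 1962.

J.-L. Lions. *Équations différentielles opérationnelles et problèmes aux limites*. Springer, 1961.

J. Ma, T. Hu, W. Wang, and J. Sun. Elucidating the design space of classifier-guided diffusion generation. arXiv:2310.11311, 2023.

G. Pavliotis and A. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

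S. Sahu, A. Banerjee, and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.

N. Shiraishi and K. Saito. Information-theoretical bound of the irreversibility in thermal relaxation processes. *Physical Review Letters*, 123, 2019.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

D. Suchkov. WEIRDO: Weak residual regularized Doob's h-transform diffusion alignment. arXiv:2609.39531, 2026.

## A Proofs of the Upper Bounds

### A.1 Weighted Inequalities and the Density Equation

At time $t$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho_t)$. Define

$$\operatorname{div}_\rho Z=\nabla\cdot Z+s\cdot Z,\qquad\mathcal L=\operatorname{div}_\rho\nabla,\qquad V=x+s,\qquad D=\partial_t+V\cdot\nabla.$$

The Fokker–Planck equation for $\rho$ says that $q:=\partial_t\log\rho=-\operatorname{div}_\rho V$. For $F\in H^1(\rho_t)$, put

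$$\|F\|_H=\|F\|+\|\nabla F\|,\qquad\|F\|_*=\sqrt d\,\|F\|+\|\nabla F\|.$$

**Lemma A.1.** *Let $F,G\in H^1(\rho_t)$, and let $b$ be bounded with bounded gradient.*

*(i) $\|\omega F\|\le C\|F\|_*$ and $\int e^{c\omega^2}\rho_t\le e^{Cd}$.*

*(ii) $|s|+|V|\le C\omega$, $|q|\le C\omega^2$, $\|qF/\omega\|\le C\|F\|_H$ and $\|q\|\le C\sqrt d$.*

*(iii) $\langle V\cdot\nabla b,F\rangle=\langle b,qF-V\cdot\nabla F\rangle$, and*

$$|\langle V\cdot\nabla b,FG\rangle|\le C\|b\|_\infty\big(\|F\|_H\|G\|_*+\|G\|_H\|F\|_*\big).$$

*Proof.* By density, it suffices to prove the statements involving $F,G$ for smooth compactly supported functions.

(i) Integration by parts gives $\langle x\cdot s,F^2\rangle=-d\|F\|^2-2\langle xF,\nabla F\rangle$. By Assumption 1,

$$\|xF\|^2/L\le(L+1)d\|F\|^2+2\|xF\|\|\nabla F\|,$$

which proves the first claim. For $F^2=\exp(c\min\{|x|^2,R\})$ with $c$ small, it yields $\|xF\|^2\le Cd\|F\|^2$. Half the mass of $F^2\rho$ therefore lies in $\{|x|^2\le2Cd\}$, so $\|F\|^2\le2e^{2cCd}$. Let $R\to\infty$.

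(ii) Since $\int s\rho=0$, we have $|s(0)|\le L\int|x|\rho\le C\sqrt d$. The pointwise bounds follow. Two integrations by parts give

$$\|\operatorname{div}_\rho Z\|^2=\int\Big(\sum_{i,j}\partial_iZ_j\,\partial_jZ_i-Z^\top(\nabla s)Z\Big)\rho.$$

The field $V/\omega$ and the Hilbert–Schmidt norm of its gradient are bounded by $C$. Hence $\|\operatorname{div}_\rho(FV/\omega)\|\le C\|F\|_H$. The third bound now follows from $qF/\omega=V\cdot\nabla(F/\omega)-\operatorname{div}_\rho(FV/\omega)$. Taking $F=\omega$ gives the fourth.

(iii) The identity is an integration by parts. Apply it to $FG$ and use (i), (ii) and $\int|qFG|\rho\le\|qF/\omega\|\|\omega G\|$. □

**Transport.** The flow of the Lipschitz field $V$ carries $\rho_m$ to $\rho_t$. Thus a function $F$ given at time $m$ has a *transport* $\tilde F$ satisfying

$$\tilde F_m=F,\qquad D\tilde F=0,\qquad\|\tilde F_t\|=\|F\|,\qquad\|\nabla\tilde F_t\|\le C\|\nabla F\|.$$

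We also have $\frac d{dt}\langle F,G\rangle=\langle DF,G\rangle+\langle F,DG\rangle$.

**The density equation.** On $I_i$, set

$$\eta=\eta_i,\qquad a=e^{\eta},\qquad g=\hat\rho/\rho,\qquad f=g/a,\qquad w=f-1.$$

The Fokker–Planck equation of (1) becomes

$$Dg=\operatorname{div}_\rho\big(\nabla g-g\nabla\eta-gr\big)=\operatorname{div}_\rho(a\nabla w-gr),\qquad g_0=1. \tag{2}$$

Assumption 2 gives $|r|\le2A\tau\omega$, so $\|rF\|\le C(A/k)\|F\|_*$.

We may assume that $\delta$ is small in both theorems. In the coordinates of the flow, $D$ is the time derivative, the space $L^2$ is fixed, and the $H^1$ norms are uniformly equivalent. The form in (2) is bounded on $H^1$, and it is coercive after adding a multiple of the $L^2$ inner product. By Lions' theorem, (2) has a unique solution in $L^2_tH^1\cap H^1_tH^{-1}\subset C_tL^2$, as does its adjoint equation.

Testing with the negative part and with $1$ shows that this solution, multiplied by $\rho$, is a probability density. It is the law of (1), because probability solutions are unique for locally Lipschitz drifts of linear growth (Bogachev et al., 2015, Chapter 9). This justifies the energy identities below.

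### A.2 The Cost of Switching

Assume that $\|\eta_i\|_\infty\le\varepsilon$ and that $\varepsilon,\delta$ are small. Choose a multiple $n$ of $k$ with $k+d\le n\le2(k+d)$. Divide $[0,T]$ into *cells* of length $\sigma=T/n$, so that $a$ is time-independent on each cell. Put

$$M=1+\sup_t\|g_t-1\|,\qquad N=M-1+(\varepsilon+\delta)M,$$

$$Q=\varepsilon\sqrt d\,MN+(\varepsilon^2d+\delta^2)M^2.$$

These numbers are finite. We have $N\le2M$, $\|f\|\le CM$, $\|w\|\le CN$, and

$$\|g-1-w\|\le C\varepsilon M,\qquad \sigma Q\le C(\varepsilon+\delta)MN\le CN^2. \tag{3}$$

For a cell $I$, let $\mathcal E_I=\int_I\|\nabla w\|^2dt$. Choose an interior time $m_I$ with $\sigma\|\nabla w_{m_I}\|^2\le\mathcal E_I$.

**Lemma A.2.** *Inside each cell,*

$$\tfrac d{dt}\langle aw,w\rangle\le-\|\nabla w\|^2+CQ. \tag{4}$$

*Moreover, $\mathcal E_I\le CN^2$ and $\sum_I\mathcal E_I\le C(1+n\varepsilon^2)M^2$.*

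*Proof.* Let $\tilde w$ be either $0$ or the transport of $w_{m_I}$. Put $v=w-\tilde w$ and $\gamma=\|\nabla w\|+\|\nabla\tilde w\|$. Since $Dg=aDw+fV\cdot\nabla a$, equation (2) gives

$$\tfrac d{dt}\langle av,v\rangle=-2\langle a\nabla w,\nabla v\rangle+2\langle gr,\nabla v\rangle+\langle V\cdot\nabla a,\,v(v-2f)\rangle. \tag{5}$$

Apply Lemma A.1(iii) with $b=a-1$. The last two terms of (5) are then at most $C\Gamma$ in absolute value, where

$$\Gamma=\varepsilon\sqrt d\,M(N+\gamma)+\varepsilon\gamma^2+\delta(M+\gamma)\gamma.$$

For each fixed $\theta>0$ and sufficiently small $\varepsilon,\delta$, Young's inequality gives $\Gamma\le\theta\gamma^2+C_\theta Q$. Taking $\tilde w=0$ proves (4). Integrating (4) and using (3) gives $\mathcal E_I\le CN^2$.

Now let $\tilde w$ be the transport. Then $\int_I\gamma^2\le C\mathcal E_I$ and $v_{m_I}=0$. Integrating (5) from $m_I$ in both directions yields

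$$\sup_I\|w-\tilde w\|^2\le C(\mathcal E_I+\sigma Q). \tag{6}$$

The quantity $\langle aw,w\rangle$ jumps at switches, whereas $\|g-1\|^2$ is continuous. They are related by

$$\|g-1\|^2=\langle aw,w\rangle+P(w),\qquad P(F):=\langle a^2-a,F(F+2)\rangle+\|a-1\|^2.$$

We have $|P(w)-P(\tilde w)|\le C\varepsilon M\|w-\tilde w\|$. Lemma A.1 also gives

$$\big|\tfrac d{dt}P(\tilde w)\big|=\big|\langle V\cdot\nabla(a^2-a),\tilde w(\tilde w+2)\rangle+\langle q,(a-1)^2\rangle\big|\le C\Gamma.$$

By (6), the increment of $P(w)$ across $I$, taken between one-sided limits, is at most

$$C\varepsilon M\sqrt{\mathcal E_I+\sigma Q}+C\int_I\Gamma\,dt\le\tfrac12\mathcal E_I+C\varepsilon^2M^2+C\sigma Q.$$

Adding (4) and summing over the cells, we obtain

$$0\le\|g_T-1\|^2\le-\tfrac12\sum_I\mathcal E_I+Cn\varepsilon^2M^2+CQ.$$

The claim follows because $Q\le C(1+n\varepsilon^2)M^2$. □

### A.3 Proof of Theorem 3.1

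Test (2) against a function $\psi$, and use $f=g-(a-1)f$ and $\langle1,\mathcal L\psi\rangle=0$. This gives

$$\begin{aligned}\tfrac d{dt}\langle g-1,\psi\rangle={}&\langle g-1,(D+\mathcal L)\psi\rangle-\langle(a-1)f,\mathcal L\psi\rangle\\&-\langle(a-1)\nabla w-gr,\nabla\psi\rangle.\end{aligned} \tag{7}$$

Since $A\sqrt n/k\le C$, Lemma A.2 implies

$$\begin{aligned}\mathcal R&:=\Big(\int_0^T\|(a-1)\nabla w-gr\|^2dt\Big)^{1/2}\\&\le C\big[(\varepsilon+A/k)(1+\varepsilon\sqrt n)+\delta\big]M\le C(\varepsilon+\delta+\Phi_2)M.\end{aligned} \tag{8}$$

Fix $m=m_I$, and solve $(D+\mathcal L)\psi=0$ on $[0,m]$ with $\psi_m=w_m\in H^1$. In flow coordinates, the form of $\mathcal L$ is symmetric and Lipschitz in time. For such forms, $H^1$ data give $\mathcal L\psi\in L^2_tL^2$, and the form obeys the product rule (Arendt et al., 2014). Therefore

$$\tfrac d{dt}\|\psi\|^2=2\|\nabla\psi\|^2,\qquad\tfrac d{dt}\|\nabla\psi\|^2=2\|\mathcal L\psi\|^2-2\langle(\nabla V)\nabla\psi,\nabla\psi\rangle.$$

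The first identity gives $\int_0^m\|\nabla\psi\|^2\le CN^2$. Multiplying the second by $m-t+\sigma$ and integrating gives

$$\int_0^m(m-t+\sigma)\|\mathcal L\psi\|^2dt\le\sigma\|\nabla w_m\|^2+CN^2\le CN^2.$$

By Cauchy–Schwarz, $\int_0^m\|\mathcal L\psi\|\,dt\le CN\sqrt{\log n}$. Integrating (7), and using (3) and (8), we find

$$\|w_m\|^2\le C(\delta+\Phi)MN. \tag{9}$$

This also holds for $m=0$. Every time $t$ follows one of these times $m$ by at most $2\sigma$, with at most one switch in between. A switch changes $w$ by at most $C\varepsilon M$ in norm. Thus (3) and (4) extend (9) to all $t$.

It follows that $N^2\le C(\delta+\Phi)MN$, and hence $N\le C(\delta+\Phi)(1+N)$. When $\delta+\Phi$ is small, this gives

$$N\le C(\delta+\Phi),\qquad M\le2. \tag{10}$$

Finally, $\sqrt{\chi^2(\hat\rho_T\|\rho_T)}=\|g_T-1\|\le N$. □

### A.4 Proof of Theorem 3.2

Constants may now depend on $K$. We may assume that $\delta+\sqrt{k\Delta}$ is small.

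**Size of the errors.** KL divergence dominates the sum of squared differences of square roots. Keeping the term for $y$, the expected KL divergence of $\hat p_i$ is at least $p(y)\int(1-e^{\eta_i/4})^2\rho_{t_i}$. Hence the numbers $\varepsilon_i^2=\Delta+\int\eta_i^2\rho_{t_i}$ satisfy $\sum_i\varepsilon_i^2\le Ck\Delta$.

By Lemma A.1(i) and the hypothesis on $k$, we have $\int_{\omega^2>C_1k}\omega^2\rho_t\le\Delta$ for a large constant $C_1$. On the complementary set $|q|\le Ck$, so $\rho_t\le C\rho_{t_i}$ there for $t\in I_i$. Consequently, on $I_i$,

$$\|a-1\|\le C\varepsilon_i,\qquad\|\omega(a-1)\|\le C\sqrt k\,\varepsilon_i.$$

Put $\alpha_i=\varepsilon_i+\delta/\sqrt k$. Lemma A.1 gives

$$|\langle V\cdot\nabla a,F\rangle|\le C\sqrt k\,\alpha_i\big(\|F\|_\infty+\|\nabla F\|\big),\qquad\|r\|\le C\sqrt k\,\alpha_i. \tag{11}$$

**The adjoint equation.** Let $\varphi\in C_c^\infty$ with $|\varphi|\le1$, and solve

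$$aDu+\operatorname{div}_\rho(a\nabla u)+ar\cdot\nabla u=0,\qquad u_T=\varphi.$$

The weak maximum principle gives $|u|\le1$. By (2), $\langle g,u\rangle$ is constant, so $\langle1,u_0\rangle=\int\varphi\hat\rho_T$.

Let $\mathcal E_i=\int_{I_i}\|\nabla u\|^2$ and $b_i=\alpha_i\sqrt{\tau+\mathcal E_i}+\alpha_i^2$. Let $\tilde u$ be the transport of $u_m$, where $m\in I_i$ satisfies $\tau\|\nabla u_m\|^2\le\mathcal E_i$. For $v=u$ or $v=u-\tilde u$,

$$\tfrac d{dt}\langle av,v\rangle=2\langle a\nabla u,\nabla v\rangle-2\langle ar\cdot\nabla u,v\rangle+\langle V\cdot\nabla a,v^2\rangle.$$

By (11), the absolute values of the last two terms have integral at most $Cb_i$ over $I_i$. Write $[\,\cdot\,]_i$ for an increment across $I_i$. The two choices of $v$ give

$$[\langle a,u^2\rangle]_i\ge c\mathcal E_i-Cb_i,\qquad\sup_{I_i}\|u-\tilde u\|^2\le C(\tau+\mathcal E_i+\alpha_i^2).$$

Similarly, $\frac d{dt}\langle a,u\rangle=\langle V\cdot\nabla a,u\rangle-\langle ar,\nabla u\rangle$ gives $|[\langle a,u\rangle]_i|\le Cb_i$.

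**Removing the weight.** For $j=1,2$, replacing $u$ by $\tilde u$ in $\langle a-1,u^j\rangle$ costs at most $C\varepsilon_i\|u-\tilde u\|\le Cb_i$. Also, $\frac d{dt}\langle a-1,\tilde u^j\rangle=\langle V\cdot\nabla a,\tilde u^j\rangle$ has integral $\mathcal O(b_i)$ by (11). Therefore

$$[\langle1,u^2\rangle]_i\ge c\mathcal E_i-Cb_i,\qquad|[\langle1,u\rangle]_i|\le Cb_i. \tag{12}$$

Set $\mathcal E=\sum_i\mathcal E_i$ and $\alpha^2=\sum_i\alpha_i^2\le C(k\Delta+\delta^2)$. Then $\sum_ib_i\le\alpha\sqrt{T+\mathcal E}+\alpha^2$. Summing the first inequality in (12) gives $\mathcal E\le C$. Summing the second gives $|\int\varphi(\rho_T-\hat\rho_T)|\le C\alpha$, as required. □

## B Proofs of the Lower Bounds

When the data distribution is fixed, constants may depend on it. For the Gaussian data of Theorem 4.2, they depend only on $T$. In that case, if $d\ge2$, we rotate $\mu$ onto the second axis. Under $\rho_t$ the coordinates are then independent, with $x_1\sim\mathcal N(0,1)$ and $x_2\sim\mathcal N(\mu_t,1)$, where $\mu_t=\sqrt d\,e^{-(T-t)}$.

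### B.1 The Logarithmic Term

**Lemma B.1.** *Consider either (a) fixed data, or (b) the Gaussian data with $d\ge k$. There is $c_1>0$ such that, if $k+d$ is large, $\Phi_1\le c_1$ and $\Phi_2+\delta\le c_1\Phi_1$, then $\mathrm{Err}(k,\varepsilon)\ge c\Phi_1$.*

*Proof.* Let $J=\lfloor\frac1{10}\log_2(k+d)\rfloor$. For $J<j\le2J$, put

$$\lambda_j=2^j,\qquad \mathcal B_j=\{t:\lambda_j^{-2}\le T-t\le2\lambda_j^{-2}\}.$$

The lengths of these blocks and the gaps between them are at least $\frac12(k+d)^{-2/5}$. Take $\eta=\varepsilon\sum_j\zeta_j\cos(\lambda_jx_1)$, with $\zeta_j$ chosen as follows.

- In case (a), $\zeta_j(t)$ is the indicator of the union of the intervals $I_i\subset\mathcal B_j$.
- In case (b), the $\zeta_j(x_2)\in[0,1]$ are smooth with disjoint compact supports, and $\zeta_j=1$ within distance $1$ of $\{\mu_t:t\in\mathcal B_j\}$. This is possible because these sets are at least $cd^{1/10}$ apart.

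In both cases $|\eta|\le\varepsilon$, and $\bar\zeta_j(t)=\langle\zeta_j,1\rangle$ has average at least $1/2$ on $\mathcal B_j$.

Integration by parts gives $|\langle\cos(\xi x_1),1\rangle|\le\|\partial_1\log\rho\|/|\xi|\le C/|\xi|$. Hence

$$G_{ij}:=\langle\sin\lambda_ix_1,\sin\lambda_jx_1\rangle=\tfrac12\mathbf 1_{i=j}+\mathcal O(2^{-J}).$$

Use the test function $\psi_t=J^{-1/2}\sum_je^{-\lambda_j^2(T-t)}\cos(\lambda_jx_1)$, for which $(D+\mathcal L)\psi=\beta\cdot\nabla\psi$. The first components of $\beta$ and $s$ have bounded $L^2$ norms. The triangle inequality and the estimate for $G$ therefore give

$$\int_0^T\|(D+\mathcal L)\psi\|\le C2^{-J},\qquad\int_0^T\|\mathcal L\psi\|\le C\sqrt J,\qquad\int_0^T\|\nabla\psi\|^2\le C.$$

Since $\|(a-1)f-\eta\|\le C\varepsilon N$, identity (7) yields

$$\langle g_T-1,\psi_T\rangle=\int_0^T\langle\partial_1\eta,\partial_1\psi\rangle\,dt+\mathcal O\big(2^{-J}N+\varepsilon N\sqrt J+\mathcal R\big).$$

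By (8) and (10), the remainder is $\mathcal O((c_1+J^{-1/2})\Phi_1)$. The main term equals

$$\frac{\varepsilon}{\sqrt J}\sum_{i,j}\lambda_i\lambda_j\int_0^T\bar\zeta_i(t)\,e^{-\lambda_j^2(T-t)}G_{ij}\,dt.$$

Each diagonal summand is at least $c$. In case (a), each other summand is $\mathcal O(2^{-J})$, because $\int\bar\zeta_ie^{-\lambda_j^2(T-t)}dt\le\min\{\lambda_i^{-2},\lambda_j^{-2}\}$. In case (b), all summands are nonnegative, because $2G_{ij}=e^{-(\lambda_i-\lambda_j)^2/2}-e^{-(\lambda_i+\lambda_j)^2/2}$. Thus $\langle g_T-1,\psi_T\rangle\ge c\Phi_1$ for small $c_1$ and large $J$.

Next, expand $\psi_T^4$ in cosines. A signed sum of four frequencies can vanish only if the two smallest agree, which leaves $\mathcal O(J^2)$ vanishing sums. Every other cosine has expectation $\mathcal O(2^{-J})$, so $\|\psi_T\|_{L^4(\rho_T)}\le C$. Hölder's inequality and (10) now give

$$c\Phi_1\le C\|g_T-1\|_{L^1(\rho_T)}^{1/2}\|g_T-1\|^{1/2}\le C\sqrt{\mathsf{TV}(\hat\rho_T,\rho_T)\,\Phi_1}.\qquad\square$$

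### B.2 A Ratchet

Put $\ell=\sqrt\tau$ and $W(\theta,\xi)=\cos(\xi-\frac\pi2\lfloor\theta\rfloor)$.

**Lemma B.2.** *There is an absolute constant $v_0>0$ with the following property. For $\varepsilon\le1$, there is a function $H(\theta,\xi)$ with $|H|+|\partial_\xi H|\le C\varepsilon$ such that, whenever*

$$dZ=\big(b_t+\varepsilon\ell^{-1}\partial_\xi W(t/\tau,Z/\ell)\big)dt+\sqrt2\,dB,$$

*the process $Y=Z+\ell H(t/\tau,Z/\ell)$ satisfies*

$$dY=\Big((1+\partial_\xi H)b_t+\frac{v_0\varepsilon^2+\mathcal O(\varepsilon^3)}{\ell}\Big)dt+\sqrt2\,(1+\partial_\xi H)\,dB.$$

*All constants here are absolute.*

*Proof.* The periodic function $H_1=\int_0^\infty e^{-z}\partial_\xi W(\theta+z,\xi)\,dz$ solves $(\partial_\theta+\partial_\xi^2)H_1=-\partial_\xi W$. The space-time mean of $\partial_\xi W\,\partial_\xi H_1$ is

$$v_0=\frac12\int_0^1\!\int_0^\infty e^{-z}\sin\big(\tfrac\pi2\lfloor\theta+z\rfloor\big)\,dz\,d\theta=\frac{(1-e^{-1})^2}{2(1+e^{-2})}>0.$$

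The function $v_0-\partial_\xi W\,\partial_\xi H_1$ has mean zero and contains only the spatial frequencies $0,\pm2$. Solving one ODE for each frequency gives a periodic $H_2$ with

$$(\partial_\theta+\partial_\xi^2)H_2=v_0-\partial_\xi W\,\partial_\xi H_1.$$

Both $H_1$ and $H_2$ are smooth in $\xi$, and continuous and piecewise $C^1$ in $\theta$. Apply Itô's formula with $H=\varepsilon H_1+\varepsilon^2H_2$. □

### B.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $S_0=\min\{T,1/(12L)\}$, and choose a multiple $S$ of $\tau$ in $[S_0/2,S_0]$. Take $\eta_i=\varepsilon W(i,x_1/\ell)$ on $[T-S,T]$, and $\eta_i=0$ earlier. Suppose that $\kappa=\varepsilon^2/\ell$ is bounded.

Let $X^\kappa$ be the exact sampler with the additional drift $v_0\kappa e_1$ on $[T-S,T]$. Couple $X$, $X^\kappa$ and $\hat X$ through their initial point and Brownian motion. On $[T-S,T]$, apply Lemma B.2 to the first coordinate of $\hat X$. The transformed process has bounded second moments. Its coefficients differ from those of $X^\kappa$ by $\mathcal O((\varepsilon+A/k)\omega)$. Since $\beta$ is $3L$-Lipschitz, Grönwall's inequality gives

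$$\big(\mathbb E|\hat X_T-X_T^\kappa|^2\big)^{1/2}\le C(\varepsilon+A/k). \tag{13}$$

It also gives the pathwise bound

$$|X_T^\kappa-X_T-v_0\kappa Se_1|\le3LSe^{3LS}v_0\kappa S\le\tfrac13v_0\kappa S. \tag{14}$$

Testing against $\tanh x_1$, we conclude that

$$\mathrm{Err}(k,\varepsilon)\ge c\kappa-C(\varepsilon+A/k)\qquad\text{for }\kappa\le1. \tag{15}$$

Since $\mathrm{Err}$ increases with $\varepsilon$, it suffices to prove the claimed bound when $\Phi$ is below a small constant. If $\delta\ge c_1\Phi/4$, the claim is trivial for large $C$. Otherwise, taking $c_1\le1$, there are two cases.

- If $\Phi_2\le c_1\Phi_1/2$, Lemma B.1 applies.
- If $\Phi_2>c_1\Phi_1/2$, then $\kappa\ge c\Phi$ and $\varepsilon\le\Phi/\sqrt{\log k}$. So (15) proves the claim for large $k$.

Finally, suppose that $k\varepsilon^4\to\infty$. For any fixed $\kappa$, we may eventually use the smaller amplitude $\sqrt{\kappa\ell}$, which tends to zero. By (13) and (14), the first coordinate of $\hat X_T$ exceeds that of $X_T$ by at least $c\kappa$ with probability tending to one, where $c$ does not depend on $\kappa$. Letting $\kappa\to\infty$ gives $\mathrm{Err}\to1$. □

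*Proof of Theorem 4.2.* The upper bound is Theorem 3.1. If $k\ge d$, the lower bound follows by applying Theorem 4.1 to the first coordinate alone. If $d>k$, then by Lemma B.1 and the case distinction above, it suffices to prove $\mathrm{Err}\ge c\min\{1,\varepsilon^2\sqrt d\}$.

We use the classical periodic homogenization theorem (Lifson & Jackson, 1962; Pavliotis & Stuart, 2008). Let $U$ be smooth and periodic, and let $b(t,z)$ be smooth and affine in $z$. As $\lambda\to\infty$, with a fixed initial law, the solution of

$$dZ=\big(b(t,Z)+\lambda U'(\lambda Z)\big)dt+\sqrt2\,dB$$

converges in law to the solution of $dZ=\vartheta b(t,Z)\,dt+\sqrt{2\vartheta}\,dB$. Here $1/\vartheta$ is the product of the period averages of $e^U$ and $e^{-U}$.

Take $\eta_i=\varepsilon\cos(\lambda x_2)$ for every $i$. For the second coordinate, $b=2\mu_t-z$ and $1-\vartheta\ge c\varepsilon^2$. The limit is Gaussian with variance one. Its mean is $\mu_t-m_t$, where $m_0=0$ and $\dot m=(1-\vartheta)\mu_t-\vartheta m$. Hence

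$$m_T\ge(1-\vartheta)\sqrt d\int_0^Te^{-2u}du\ge c\varepsilon^2\sqrt d.$$

The result follows because total variation is lower semicontinuous under weak convergence. □

### B.4 Proof of Theorem 4.3

**Construction.** Fix a small absolute constant $\varepsilon_0\le1/2$ and a large absolute constant $N_1$. Put $R=1/\log k$ and $r_0=N_1\ell\log k$. Let $\varrho(x)$ be the distance from $(x_1,x_2)$ to the lattice $R\mathbb Z^2$. Define the depth $z=r_0-\varrho$ and the trap set $\mathcal U=\{z\ge0\}$.

Choose a smooth cutoff $0\le\zeta\le1$ that is supported in $[0,r_0/2+\ell]$, equals $1$ on $[\ell,r_0/2]$, and satisfies $|\zeta'|\le2/\ell$. Set

$$\eta_i=\varepsilon_0\,\zeta(z)\big(W(i,z/\ell)-1\big)\in[-1,0].$$

Give the probability removed from $y$ to another label. The conditional KL divergence is then at most $h_{t_i}|\eta_i|/2$.

Integrating Assumption 1 along rays gives $\rho_t(x)\le Ce^{-c|x|^2}$. Therefore

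$$\sup_t\rho_t(\mathcal U)\le C(r_0/R)^2\le C(\log k)^4/k.$$

This proves the cross-entropy bound. It remains to bound $\hat\rho_T(\mathcal U)$ from below.

**Reaching a trap.** From any starting point, Brownian motion hits $\mathcal U$ in expected time $\mathcal O(R^2\log(R/r_0))=o(1)$. Indeed, outside $\mathcal U$, the function $R^2\log(\varrho/r_0)-\varrho^2/2$ has distributional Laplacian at most $-2$.

Until it reaches $\mathcal U$, the sampler agrees with the diffusion of drift $\beta+r$. This drift has linear growth uniformly in $k$, so that diffusion stays in some fixed ball with probability at least $3/4$. By Girsanov's theorem, its law stopped on leaving the ball has a density with bounded second moment relative to stopped Brownian motion. Hence, for large $k$, with probability at least $1/2$ the sampler reaches $\partial\mathcal U$ inside the ball before time $T/2$.

Restart the process at this time, and let $Z=z(\hat X)$. While $Z\ge-\ell$, the first two coordinates stay near one lattice point. The remaining coordinates are unaffected by $\nabla\eta$ and have drift of linear growth. Truncating $\beta+r$ at size $C\log k$ therefore changes the following probabilities by $o(1)$. After this truncation, for $-\ell\le Z\le r_0/2$,

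$$dZ=(b_t+\partial_z\eta)\,dt+\sqrt2\,dB,\qquad|b_t|\le2/r_0+C\log k=o(1/\ell).$$

The total drift is at most an absolute constant times $1/\ell$. By Brownian scaling, for each fixed $N_0$, the depth reaches $N_0\ell$ within time $\tau$, and before reaching $-\ell$, with probability at least some $c_0(N_0)>0$.

**Remaining in the trap.** On $\ell\le Z\le r_0/2$, Lemma B.2 applies with amplitude $\varepsilon_0$. For large $k$, the process $Y$ has drift at least $v_0\varepsilon_0^2/(2\ell)$, and $|1+\partial_\xi H|\le2$. Thus $e^{-c_2Y/\ell}$ has nonpositive drift for $c_2=v_0\varepsilon_0^2/8$.

Multiply this process by a smooth cutoff in $Z$ that equals $1$ below $r_0/4$ and $0$ above $r_0/2$. On $\{Z\ge\ell\}$, the product has drift at most $C\ell^{-2}k^{-c_2N_1/4}$, which is $o(1)$ if $N_1>4/c_2$. By optional stopping, the probability of falling from depth $N_0\ell$ to depth $\ell$ before time $T$ is at most $Ce^{-c_2N_0}+o(1)$, with $C$ absolute. Choose $N_0$ so that this is below $1/2$.

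Combining these estimates gives $\hat\rho_T(\mathcal U)\ge c_0/4-o(1)$, while $\rho_T(\mathcal U)\to0$. The theorem follows with $c_*=c_0/8$. □
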